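# Bayesian Network Optimal Classifiers Can Require Exponentially Many Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network optimal classifier (BNOC) is a class-rooted I-map with the smallest number of class variable parameters (NCP). This study asks how many features a BNOC uses when the true Markov blanket of the class variable has $m$ features. For binary variables, we prove that the worst case is exactly $m$ for distributions faithful to a directed acyclic graph, $\Theta(2^{m/2})$ for distributions faithful to a Markov network, and $\Theta(2^m)$ for arbitrary positive distributions. We then determine the cost of finding the additional features. With $n$ features and an optimal NCP of at most $k\le n$, learning a BNOC takes $(2n/k)^{\Theta(k)}$ independence queries in the worst case. The lower bound is unconditional and also covers exact marginal tables and statistical queries. It holds even if the learner knows the Markov blanket and the class-posterior distribution, and only has to save one parameter over the saturated model on the blanket.

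**Keywords:** Bayesian network classifiers; Markov blanket; feature selection; structure learning; query complexity

## 1 Introduction

A Bayesian network classifier reads only the features in the Markov blanket of its class variable. Its structure therefore acts as a feature selection, which is one reason for regarding these classifiers as explainable (Cheng and Greiner, 1999). The usual target of feature selection is the Markov blanket in the true distribution (Koller and Sahami, 1996). We call its members *relevant* and all other features *irrelevant*.

The augmented naive Bayes classifier of Friedman et al. (1997) connects the class variable to every feature. Sugahara and Ueno (2021) therefore combined its exact learning with a separate feature selection step. Subsequently, Sugahara et al. (2024, 2026) introduced the *Bayesian network optimal classifier (BNOC)*, which minimizes the *number of class variable parameters (NCP)* among I-maps whose class variable has no parent. Their exact search takes $O(n2^n)$ time for $n$ features.

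Sugahara et al. (2026) list the asymptotic exclusion of irrelevant features as a benefit of their methods. They illustrate it on a Markov network with a cycle of four variables, where the BNOC recovers the true Markov blanket and the I-map with the fewest parameters does not. If this behavior were general, one could find the blanket first and search only within it.

However, removing a variable can make the remaining network denser. This is a classical motivation for hidden variables (Binder et al., 1997). It also underlies torso tree decompositions, in which a set of terminal vertices is enlarged to reduce the width (Korhonen and Lokshtanov, 2023; Sau et al., 2026). An irrelevant feature might thus save more parameters than it costs.

This study asks how many irrelevant features a BNOC can require, and how difficult they are to find. To our knowledge, neither question has been addressed. With $m$ relevant features, the answers are as follows.

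1. If the distribution is faithful to a directed acyclic graph (DAG), every BNOC uses exactly the $m$ relevant features.
2. If it is faithful to a Markov network, the worst-case number of features used is $\Theta(2^{m/2})$.
3. For arbitrary positive distributions, the worst-case number is $\Theta(2^m)$.
4. Learning a BNOC with NCP at most $k\le n$ has query complexity $(2n/k)^{\Theta(k)}$. In particular, it is $2^{\Theta(n)}$ even when only $\lceil\log_2 n\rceil$ features are relevant.

The closest earlier hardness results concern the whole network. Chickering et al. (2004) proved that finding an I-map with the fewest parameters is NP-hard even with oracle access to the distribution. For distributions faithful to a DAG, Franquesa Monés et al. (2026) showed that $n^{O(s)}$ independence tests suffice and $2^{\Omega(s)}$ are necessary, where $s$ is the largest undirected clique size of the essential graph. Our bounds concern only the part of the network that classifies. They need no complexity assumption, and they match up to a constant factor in the exponent. Helmbold and Long (2012) also showed that irrelevant variables can be necessary, but for a different reason: a small sample cannot distinguish them from weak predictors. Our phenomenon persists when the distribution is known exactly.

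## 2 Background

### 2.1 Bayesian networks

Let $\mathbf V=\{X_0,X_1,\dots,X_n\}$, where $X_0$ is the class variable and the others are features. Throughout, all variables are binary and the true distribution $P$ is strictly positive. A DAG is an *I-map* if its d-separations imply conditional independences of $P$. We say that $P$ is *faithful* to a DAG or an undirected graph if its conditional independences are exactly the separations of that graph.

We write $\Pi_X^G$ for the parent set of $X$ in $G$, and $\mathbf{Pre}^\sigma_X$ for the set of predecessors of $X$ in a variable-order $\sigma$. In an undirected graph, $\partial\mathbf A$ denotes the set of vertices outside $\mathbf A$ with a neighbor in $\mathbf A$.

**Proposition 1 (Pearl, 1988)** *For $X\notin\mathbf U$, the set*
$$\Pi_X(\mathbf U)=\{Y\in\mathbf U: X\not\perp\!\!\!\perp Y\mid \mathbf U\setminus\{Y\}\}$$
*is the unique minimal subset of $\mathbf U$ given which $X$ is independent of the rest of $\mathbf U$. Let $G_\sigma$ be the DAG with parent sets $\Pi_X(\mathbf{Pre}^\sigma_X)$. A DAG consistent with $\sigma$ is an I-map if and only if it contains $G_\sigma$.*

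The set $\Pi_X(\mathbf U)$ is the large-sample limit of the best parents used by Sugahara et al. (2026).

### 2.2 Bayesian network optimal classifiers

A *class-rooted DAG (CRDAG)* is a DAG in which $X_0$ has no parent. Every variable-order below starts with $X_0$. For a CRDAG on binary variables,
$$\mathrm{NCP}(G)=1+\sum_{X:\,X_0\in\Pi^G_X}2^{|\Pi^G_X|}.\tag{1}$$

**Definition 1** Bayesian Network Optimal Classifiers (Sugahara et al., 2026)
*A BNOC is an I-map CRDAG of minimum NCP. We denote the minimum by $\mathrm{NCP}^*(P)$.*

**Definition 2** Relevant and Used Features
*The relevant features are the members of $\mathbf M=\Pi_{X_0}(\mathbf V\setminus\{X_0\})$, and $m=|\mathbf M|$. A CRDAG $G$ uses a feature if that feature is a child of $X_0$ or a parent of such a child. The set of used features is $\mathbf{MB}(G)$.*

Three consequences will be needed repeatedly.

**(A)** If an I-map CRDAG $G$ is consistent with $\sigma$, then $\mathrm{NCP}(G)\ge\mathrm{NCP}(G_\sigma)$. Equality requires that $X_0$ have the same children, with the same parent sets, in both graphs. It therefore suffices to study the graphs $G_\sigma$.

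**(B)** A feature that follows all of $\mathbf M$ is not a child of $X_0$ in $G_\sigma$. Hence $\mathrm{NCP}(G_\sigma)$ depends only on the distribution of the initial segment of $\sigma$ that ends with the last relevant feature. Listing $\mathbf M$ first gives
$$\mathrm{NCP}^*(P)\le 2^{m+1}-1.\tag{2}$$
The right-hand side is the NCP of the *saturated* classifier, which is complete on $\{X_0\}\cup\mathbf M$.

**(C)** For an I-map CRDAG $G$, the class-posterior is a function of $\mathbf{MB}(G)$, so $\mathbf M\subseteq\mathbf{MB}(G)$. Moreover,
$$|\mathbf{MB}(G)|\le\sum_{X:\,X_0\in\Pi_X^G}|\Pi^G_X|\le\frac{\mathrm{NCP}(G)-1}{2}.\tag{3}$$

## 3 Number of Features Used by a BNOC

All theorems are proved in Appendix A. The first describes the case in which NCP minimization does select the relevant features.

**Theorem 1** *If $P$ is faithful to a DAG, every BNOC uses exactly $\mathbf M$.*

This is close to the known fact that the class variable can be made a root without changing the class-posterior (Mihaljević et al., 2018). We include it for comparison with the next two theorems.

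Now consider the Markov network in which $X_0$ and a feature $H$ are both adjacent to $B_1,\dots,B_m$. Here $H$ is irrelevant, and the case $m=2$ is a cycle of four variables. If $H$ comes last, the NCP is $2^{m+1}-1$. Otherwise $H$ is a child of $X_0$, and placing it directly after $X_0$ gives NCP $4m+3$. Thus every BNOC uses $H$ when $m\ge4$. The underlying star is a standard example for torso treewidth (Sau et al., 2026). The following theorem determines how far this effect can go.

**Theorem 2** *If $P$ is faithful to an undirected graph, every BNOC uses $O(2^{m/2})$ features. For every $m\ge4$, there is such a $P$ for which every BNOC uses at least $2^{\lfloor m/2\rfloor}$ features.*

Without faithfulness, the exponent doubles.

**Theorem 3** *Every BNOC uses at most $2^m-1$ features. For every sufficiently large $m$, there is a positive distribution for which every BNOC has $\Omega(2^m)$ irrelevant children of $X_0$.*

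The distribution in Theorem 3 has a very simple class-posterior: a logistic regression on $\mathbf M$ without interactions. The contributions of the irrelevant children cancel at the true parameters, but their tables must still be estimated. These children lie on an expander graph, so that omitting most of them forces a parent set larger than any in the saturated classifier.

## 4 Query Complexity of Learning a BNOC

We study learning in the large-sample limit, where the learner has oracle access to $P$.

**Definition 3** Queries and Their Costs
*A learner may adaptively make the following queries.*

1. *An independence query, of cost $1$, names $\mathbf W\subseteq\mathbf V$. It returns all valid statements $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ for which $\mathbf W$ is the disjoint union of $\mathbf A,\mathbf B,\mathbf C$.*
2. *A table query, of cost $2^{|\mathbf W|}$, returns the exact marginal distribution of $\mathbf W$.*
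3. *A statistical query (Kearns, 1998), of cost $\varepsilon^{-2}$, names a $[-1,1]$-valued function $\phi$ of $\mathbf V$ and a tolerance $\varepsilon\in(0,1]$. It returns an arbitrary number within $\varepsilon$ of $E[\phi]$.*

One independence query answers an independence test of any order, or returns the best parents $\Pi_X(\mathbf W\setminus\{X\})$. A table query supplies the population table behind a local score.

### 4.1 Upper bound

The exact search of Sugahara et al. (2026) finds a shortest path through all subsets of features. We show that the used features can be moved to the front of an optimal order. By (3), only small subsets then have to be visited. Given $k\ge\mathrm{NCP}^*(P)$, the procedure is as follows.

1. Determine $\mathbf M$.
2. Form the graph whose nodes are the sets of at most $k/2$ features. Give the edge from $\mathbf U$ to $\mathbf U\cup\{X\}$ the cost $2^{|\Pi|}$ if $\Pi=\Pi_X(\mathbf U\cup\{X_0\})$ contains $X_0$, and zero otherwise.
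3. Find a shortest path from $\emptyset$ to a superset of $\mathbf M$, and take the order and parent sets along it. Append each remaining feature with all earlier features as parents.

**Theorem 4** *If $\mathrm{NCP}^*(P)\le k\le n$, this procedure finds a BNOC with at most $n+k^2(2en/k)^{k/2}=(2n/k)^{O(k)}$ independence tests.*

### 4.2 Lower bound

The saturated classifier can be written down after $n$ tests. The next theorem shows that any improvement on it can be essentially as expensive as finding the optimum.

**Theorem 5** *There are constants $c_1,c_2>0$ such that the following holds whenever $1\le c_1m\le k<2^{m+1}-1$ and $n\ge k$. There is a family of positive distributions with $\mathrm{NCP}^*\le k$, all having the same $m$ relevant features and the same class-posterior, with these properties.*

1. *Suppose that, on every member, a randomized learner outputs an I-map CRDAG with NCP below $2^{m+1}-1$ with probability at least $2/3$. Then its worst-case cost is at least $(2n/k)^{c_2k}$.*
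2. *For each $s$, every nonzero conditional mutual information involving at most $s$ variables is at least some $\delta(m,k,s)>0$ that does not depend on $n$.*

The second property shows that the difficulty does not come from dependences that fade as $n$ grows. Choosing $k=2^{m+1}-2$, $k=n$, and $m=\lfloor k/c_1\rfloor$, respectively, gives the three lower bounds below. The upper bounds follow from Theorem 4 and from the search over all subsets.

**Corollary 1**

1. *For each sufficiently large fixed $m$, learning a BNOC has query complexity $n^{\Theta(2^m)}$ as $n\to\infty$.*
2. *For $m=\lceil\log_2n\rceil$, it has query complexity $2^{\Theta(n)}$.*
3. *There is $c>0$ such that, for all sufficiently large $k\le n$, finding an I-map CRDAG with NCP at most $2^{ck}$ costs $(2n/k)^{\Omega(k)}$, even under the promise $\mathrm{NCP}^*\le k$.*

Consequently, no heuristic function computed from these queries can make the shortest-path search subexponential in the worst case, even if it knows the true Markov blanket.

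## 5 Conclusions

Minimizing NCP selects exactly the Markov blanket when the distribution is faithful to a DAG. It can select $\Theta(2^{m/2})$ features for a Markov network and $\Theta(2^m)$ features in general. Finding these features can require an essentially exhaustive search. Membership in the Markov blanket of a BNOC should therefore not be read as relevance without an additional assumption.

These are worst-case results about exact I-maps, and they do not say that prediction itself is difficult. The query lower bound also does not apply to Markov networks, whose graph is determined by $O(n^2)$ tests. How many features are needed when the I-map condition is only required approximately remains open.

## Appendix A.

We prove Theorems 1–5 in order, introducing three lemmas where they are needed.

**Theorem 1** *If $P$ is faithful to a DAG, every BNOC uses exactly $\mathbf M$.*

**Proof** For a DAG $G$, let $\mathcal S(G)$ consist of the sets $\mathbf T\ni X_0$ that have a member $Y$ with $\mathbf T\setminus\{Y\}\subseteq\Pi^G_Y$. This is the part of the characteristic imset (Studený et al., 2010) that involves $X_0$. For a CRDAG, (1) gives $\mathrm{NCP}(G)=2|\mathcal S(G)|-1$.

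Let $P$ be faithful to $D$. Take $\mathbf T\in\mathcal S(D)$ with distinguished member $Y$, and let $X$ be the last member of $\mathbf T$ in an order $\sigma$. Any other $X'\in\mathbf T$ is either adjacent to $X$ in $D$, or shares with $X$ the child $Y\in\mathbf{Pre}^\sigma_X\setminus\{X'\}$. In both cases $X'$ is a parent of $X$ in $G_\sigma$. Hence $\mathcal S(D)\subseteq\mathcal S(G_\sigma)$.

Equality holds for the following order: $X_0$, its parents in $D$, its other non-descendants, and its descendants in topological order. Indeed, by the local Markov property, the other non-descendants do not become children of $X_0$, and the descendants gain no parents.

Thus every BNOC $G$ has $\mathcal S(G)=\mathcal S(D)$. The features occurring in these sets form the Markov blanket of $X_0$ in $D$, which is $\mathbf M$. ∎

**Theorem 2** *If $P$ is faithful to an undirected graph, every BNOC uses $O(2^{m/2})$ features. For every $m\ge4$, there is such a $P$ for which every BNOC uses at least $2^{\lfloor m/2\rfloor}$ features.*

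**Proof** The set $\mathbf M$ is the neighborhood of $X_0$. Delete $X_0$ from the graph, and take all boundaries in the remaining graph. Given $\sigma$, let $\mathbf K(X)$ be the component of $X$ in the subgraph induced by $X$ and the later features.

By faithfulness, the feature parents of $X$ in $G_\sigma$ are $\partial\mathbf K(X)$, and $X$ is a child of $X_0$ exactly when $\mathbf K(X)$ meets $\mathbf M$. Such a child contributes $2^{|\partial\mathbf K(X)|+1}$ to (1). If $Y\in\partial\mathbf K(X)$, then $\mathbf K(Y)\supset\mathbf K(X)$, so every used feature is a child of $X_0$. Any two of the sets $\mathbf K(X)$ are nested or disjoint.

*Upper bound.* Let $\sigma$ be optimal. Fix $s\ge0$ and a set $\mathbf T\subseteq\mathbf M$ of size $t\ge1$. Suppose that $a\ge1$ features $Z$ satisfy $\mathbf K(Z)\cap\mathbf M=\mathbf T$ and $|\partial\mathbf K(Z)|=s$. Let $X$ and $Y$ be the first and last of them. All $a$ lie in $\mathbf K(X)$, and only $Y$ lies in $\mathbf K(Y)$. We claim that
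$$a\le\min\{2^{m-s},\,2^t,\,2^s,\,2^{m-t}\}.\tag{4}$$

The first bound follows from (2), because each of the $a$ features contributes $2^{s+1}$.

For the next two bounds, we permute $\mathbf K(X)$ among the positions that it occupies. This changes no contribution from outside $\mathbf K(X)$. After any such permutation, the $i$-th member of $\mathbf K(X)$ has at most $s+i-1$ feature parents. The first $j$ members therefore contribute less than $2^{s+j+1}$ in total.

- Put $\mathbf T$ first. The rest of $\mathbf K(X)$ then contributes nothing, so optimality gives $a2^{s+1}<2^{s+t+1}$.
- Put $\partial\mathbf K(Y)\cap\mathbf K(X)$ first, followed by $\mathbf K(Y)$ in its old order. The contributions of $\mathbf K(Y)$ are unchanged, and the remainder contributes nothing. Hence $(a-1)2^{s+1}<2^{2s+1}$.

For the last bound, list $(\mathbf M\setminus\mathbf T)\cup\partial\mathbf K(Y)$ directly after $X_0$, then $\mathbf K(Y)$ in its old order, and then everything else. The same comparison gives $(a-1)2^{s+1}<2^{m-t+s+1}$. This proves (4).

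It follows from (4) that $a\le2^{m/2}\,2^{-|s-m/2|/2}\,2^{-|t-m/2|/2}$. The sets $\mathbf T$ of size $t$ that occur are pairwise disjoint, so their number is at most $m/t\le2+2|t-m/2|$. The number of used features is therefore at most
$$2^{m/2}\Big(\sum_{s\ge0}2^{-|s-m/2|/2}\Big)\Big(\sum_{t\ge1}(2+2|t-m/2|)\,2^{-|t-m/2|/2}\Big)=O(2^{m/2}).$$

*Lower bound.* Let $m=2w$ with $w\ge2$. Take features $Y_1,\dots,Y_{2^w}$, and join $Y_i$ and $Y_j$ when $0<|i-j|\le w$. Join $X_0$ to the first $w$ and the last $w$ features.

An Ising model with generic couplings is faithful to this graph. Indeed, an unwanted independence forces an analytic function of the couplings to vanish, and this function is nonzero when only the couplings along one connecting path are nonzero.

The natural order has NCP
$$2^{w+1}-1+(2^w-w)2^{w+1}<2^{2w+1}-1.$$
Suppose that, in another order, some feature is not a child of $X_0$, and let $X$ be the first such feature. Then $\mathbf K(X)$ avoids $\mathbf M$. Its boundary thus contains the $w$ features just below its smallest index and the $w$ features just above its largest index. These $2w$ features precede $X$, so they are children of $X_0$. They are pairwise adjacent in $G_\sigma$, since they are connected through $\mathbf K(X)$. This order therefore has NCP at least $2^{2w+1}-1$ and is not optimal.

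Hence every BNOC uses all $2^w$ features. For odd $m$, add one feature adjacent only to $X_0$, which increases the NCP of every order by two. ∎

The first lemma realizes any DAG as the feature structure of both classes while keeping only its sinks relevant. It is a binary analogue of shifting the mean of a linear Gaussian network. Its genericity argument follows Geiger and Pearl (1990) and Meek (1995).

**Lemma 1** *Let $D$ be a DAG on the features, and let $\mathbf M$ be its set of sinks. There is a positive distribution $Q$ with the following properties, where $\mathbf U$ ranges over sets of features not containing $X$ or $Y$.*

*(a) The log-odds of $X_0$ given all features are a constant plus $\sum_{B\in\mathbf M}\lambda_Bx_B$, with every $\lambda_B\ne0$.*

*(b) Both class-conditional distributions factorize according to $D$.*

*(c) If $X$ and $Y$ are d-connected given $\mathbf U$ in $D$, then $X\not\perp\!\!\!\perp Y\mid\mathbf U\cup\{X_0\}$.*

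*(d) If $X\in\mathbf M$, or $X$ is d-connected given $\mathbf U$ to some $B\in\mathbf M\setminus\mathbf U$, then $X\not\perp\!\!\!\perp X_0\mid\mathbf U$.*

**Proof** Code the values as $0$ and $1$. The parameters are real numbers $\lambda_B$ for $B\in\mathbf M$, and weights $w_{YX}$ for the edges $Y\to X$, subject to $\sum_Y|w_{YX}|<1/2$. They range over a convex open set. For non-sinks, define recursively $\lambda_Y=\sum_{X:\,Y\to X}w_{YX}\lambda_X$. Put
$$f_X=\frac12+\sum_{Y\in\Pi^D_X}w_{YX}x_Y,\qquad Q_0(X=1\mid\Pi^D_X)=\frac{e^{\lambda_Xf_X}-1}{e^{\lambda_X}-1},$$
where the fraction means $f_X$ when $\lambda_X=0$. It lies in $(0,1)$ and is analytic in the parameters.

By construction, $E_{Q_0}[e^{\lambda_XX}\mid\Pi^D_X]=e^{\lambda_Xf_X}$. Hence
$$Q_1(x_X\mid\Pi^D_X)=Q_0(x_X\mid\Pi^D_X)\,e^{\lambda_X(x_X-f_X)}$$
is also a conditional probability table. Let $X_0$ be uniform, with class-conditional distributions $Q_0$ and $Q_1$. Then (b) holds. The recursion for $\lambda$ cancels every non-sink variable from the likelihood ratio:
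$$\frac{Q_1(x)}{Q_0(x)}=\exp\Big(\sum_{B\in\mathbf M}\lambda_Bx_B-\frac12\sum_X\lambda_X\Big).\tag{5}$$

Each of the finitely many remaining requirements follows from the nonvanishing of an analytic function of the parameters. It therefore suffices to satisfy them one at a time. For (a), this is immediate from (5).

For (c), choose a d-connecting path with the fewest colliders. For each collider, choose a shortest directed path to $\mathbf U$, possibly of length zero, and call it the tail. The tails are pairwise disjoint, and each meets the connecting path only at its own collider. Otherwise, rerouting along a tail up to the first intersection would give a d-connecting path with fewer colliders.

Set all $\lambda_B=0$. Give weight $1/8$ to the edges of the path and the tails, and weight zero to all others. Fix every variable of $\mathbf U$ to $1$. Eliminating a collider and its tail leaves a factor $\beta_0+\beta_1(y+y')$, with $\beta_1>0$, on the values $y,y'$ of its two neighbors along the path. As a $2\times2$ matrix, this factor has determinant $-\beta_1^2$. Each remaining edge of the path contributes a matrix of determinant $1/8$. The conditional table of $(X,Y)$ under $Q_0$ is proportional to the product of these matrices, so it is nonsingular.

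For (d), put $B=X$ if $X\in\mathbf M$. Otherwise use the weights just constructed for the pair $X,B$. Take $\lambda_B$ small and nonzero, and set the other sink parameters to zero. By (5), the likelihood ratio of the event $\{X=x,\mathbf U=\mathbf 1\}$ is proportional to
$$1+(e^{\lambda_B}-1)\,Q_0(B=1\mid X=x,\mathbf U=\mathbf 1).$$
The conditional probability depends on $x$ at $\lambda_B=0$, and hence for all small $\lambda_B$. ∎

We use the following consequence of Bollobás (1988). There is $\alpha\in(0,1]$ such that, for every even $L\ge4$, some cubic graph on $L$ vertices satisfies
$$|\partial\mathbf T|\ge\alpha|\mathbf T|\quad\text{whenever }|\mathbf T|\le L/2.\tag{6}$$
Fix an integer $\nu>1+1/\alpha$, and put $c_0=33+2^{\nu+1}$.

**Lemma 2** *Let $m\ge1$, let $L\ge\nu m$ be even, and put $\ell=\lceil\alpha L/4\rceil$. There is a positive distribution $Q$, with $m$ relevant features and irrelevant features $H_1,\dots,H_L$, that satisfies Lemma 1(a) and the following.*

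1. *$\mathrm{NCP}^*(Q)\le c_0L$.*
2. *If $X_0$ has fewer than $\ell$ irrelevant children in $G_\sigma$, then $\mathrm{NCP}(G_\sigma)\ge2^{m+1}-1$.*

**Proof** Take a cubic graph on $H_1,\dots,H_L$ satisfying (6), and add the edges $H_jH_{j+1}$. Call the result $\Gamma$. It still satisfies (6). Orient its edges toward the larger index. Add a set $\mathbf M$ of $m$ sinks with pairwise disjoint parent sets of size $\nu$, one of which contains $H_L$. In the resulting DAG $D$, every $H_j$ is an ancestor of $\mathbf M$ and has at most four parents.

Let $Q$ be given by Lemma 1. By (b), making $X_0$ a parent of every vertex of $D$ yields an I-map. Its NCP is at most $1+32L+2^{\nu+1}m\le c_0L$.

For the second assertion, call a feature $X$ *active* if the skeleton of $D$ has a path from $X$ to $\mathbf M$ whose other vertices all follow $X$ in $\sigma$. Members of $\mathbf M$ are active. We use the moralization criterion (Lauritzen et al., 1990): d-separation is equivalent to separation in the moral graph of the smallest ancestral set containing the variables concerned.

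*Step 1: every active feature is a child of $X_0$.* For members of $\mathbf M$, this follows from (d). Let $X\notin\mathbf M$ be active, and let $\mathbf U$ be the set of features preceding it. The smallest ancestral set containing $\mathbf M$ is all of $D$. Hence $X$ is not d-separated from $\mathbf M\setminus\mathbf U$ given $\mathbf U$, and (d) applies.

Let $\mathbf S$ be the set of active irrelevant features. By Step 1 and the hypothesis, $|\mathbf S|<\alpha L/4$. Write $\partial_D$ and $\partial_\Gamma$ for boundaries in the skeleton of $D$ and in $\Gamma$.

*Step 2: for every component $\mathbf C$ of $\Gamma-\mathbf S$, all of $\partial_D\mathbf C$ precedes all of $\mathbf C$, and*
$$\mathrm{NCP}(G_\sigma)>2^{|\partial_D\mathbf C|}.\tag{7}$$
The members of $\partial_D\mathbf C$ are active. If one of them followed the first member of $\mathbf C$, that member would be active too, which it is not. This proves the claim about the order.

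Let $X$ be the last member of $\partial_D\mathbf C$, and let $\mathbf U$ be the set of features preceding $X$. Then $\mathbf U$ avoids $\mathbf C$. Every vertex of $\mathbf C$ has a directed path to $\mathbf M$, so it is an ancestor of $\partial_D\mathbf C\subseteq\mathbf U\cup\{X\}$. By the moralization criterion, $X$ is d-connected to every other $Y\in\partial_D\mathbf C$ given $\mathbf U\setminus\{Y\}$. By (c) and Step 1, all these $Y$ and $X_0$ are parents of $X$. This gives (7).

*Step 3: conclusion.* Suppose first that $\mathbf S=\emptyset$. By Step 2, $\mathbf M$ precedes all the $H_j$. Any two members of $\mathbf M$ are joined by a path $B\leftarrow H_i\to\cdots\to H_j\to B'$ without colliders. Thus $G_\sigma$ is complete on $\{X_0\}\cup\mathbf M$, and its NCP is $2^{m+1}-1$.

Now suppose that $\mathbf S\ne\emptyset$. Some component $\mathbf C$ of $\Gamma-\mathbf S$ has more than $L/2$ vertices. Otherwise a union of components would have between $L/4$ and $L/2$ vertices, and (6) would give $|\mathbf S|\ge\alpha L/4$.

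Put $\mathbf A=\partial_\Gamma\mathbf C$, which is nonempty because $\Gamma$ is connected. Let $\mathbf R$ consist of the vertices of $\Gamma$ outside $\mathbf C\cup\mathbf A$. Since $\partial_\Gamma\mathbf R\subseteq\mathbf A$, (6) gives $|\mathbf R|\le|\mathbf A|/\alpha$. Suppose that exactly $j$ members of $\mathbf M$ have no parent in $\mathbf C$. Their parent sets are disjoint, so
$$\nu j\le|\mathbf A|+|\mathbf R|\le(1+1/\alpha)|\mathbf A|<\nu|\mathbf A|.$$
Consequently $|\partial_D\mathbf C|=|\mathbf A|+m-j\ge m+1$, and (7) completes the proof. ∎

**Theorem 3** *Every BNOC uses at most $2^m-1$ features. For every sufficiently large $m$, there is a positive distribution for which every BNOC has $\Omega(2^m)$ irrelevant children of $X_0$.*

**Proof** The upper bound follows from (2) and (3). For the lower bound, let $L$ be the largest even integer with $c_0L<2^{m+1}-1$. Then $L=\Theta(2^m)$, and $L\ge\nu m$ for large $m$. By Lemma 2, every BNOC of $Q$ has at least $\alpha L/4$ irrelevant children of $X_0$. ∎

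**Theorem 4** *If $\mathrm{NCP}^*(P)\le k\le n$, the procedure of Section 4.1 finds a BNOC with at most $n+k^2(2en/k)^{k/2}$ independence tests.*

**Proof** Let $G_\sigma$ be a BNOC, and put $\mathbf U=\mathbf{MB}(G_\sigma)$. By (C), $\mathbf M\subseteq\mathbf U$ and $|\mathbf U|\le k/2$. Let $\sigma'$ list $X_0$, then $\mathbf U$ in its old order, and then the other features. We show that $\sigma'$ is optimal.

If $X$ is a child of $X_0$ in $G_\sigma$, then $\Pi_X^{G_\sigma}\subseteq\mathbf{Pre}^{\sigma'}_X\subseteq\mathbf{Pre}^\sigma_X$, so $X$ gains no parent.

Suppose that $X\in\mathbf U$ is not a child of $X_0$. The distribution of $\mathbf{Pre}^\sigma_X\cup\{X\}$ is the product of the corresponding tables of $G_\sigma$. Those tables that involve $X_0$ contain only variables of $\mathbf{Pre}^{\sigma'}_X$. Hence $X_0\perp\!\!\!\perp X\mid\mathbf{Pre}^{\sigma'}_X\setminus\{X_0\}$, and $X$ does not become a child. By (B), no feature outside $\mathbf U$ becomes a child either.

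Thus the searched graph contains a path of cost $\mathrm{NCP}^*(P)-1$ to a superset of $\mathbf M$. Conversely, by (B), every path to such a superset extends as described to an I-map whose NCP is one plus the cost of the path. Finding $\mathbf M$ takes $n$ tests. There are at most $(2en/k)^{k/2}$ nodes, and the edges entering each node require at most $k^2$ tests. ∎

To prove Theorem 5, we hide each $H_j$ of Lemma 2 in a group of variables $Z_{j,1},Z_{j,2},\dots$. From now on, the $H_j$ and $Z_{j,a}$ take values $\pm1$.

A *selection* $\tau$ is a set containing one variable from each of the $L$ groups. We also allow $\tau=\emptyset$, which will give a reference distribution. A finite set $\mathbf F$ of $Z$-variables is *clean for $\tau$* if $\mathbf F\subseteq\tau$, or if $\mathbf F$ has fewer than $\ell$ members and they lie in different groups. Let $d(\mathbf F)\in\mathbb N^L$ count the members of $\mathbf F$ in each group. We identify a set $J\subseteq\{1,\dots,L\}$ with its indicator vector and use multi-index notation for monomials.

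Write $b$ for the value of $\mathbf M$ and $y$ for that of $(H_1,\dots,H_L)$. Put $q_J(b)=\sum_yQ(b,y)y^J$. Since $Q$ is positive, there is $\rho\in(0,1)$ such that
$$\widetilde Q(b,y)=2^{-L}\sum_J\rho^{-|J|}q_J(b)y^J$$
is positive. Fix $\eta\in(0,1-\rho)$. For a continuous function $\mu(b,\theta)$ with $\theta\in[-1+\eta,1-\eta]^L$, define
$$\mu_d(b)=\int\theta^d\mu(b,\theta)\,d\theta,\qquad \Delta(b,y)=\sum_J\frac{q_J(b)-\mu_J(b)}{q_\emptyset(b)}\,y^J.$$
Call $\mu$ *admissible* if $\mu>0$, if $\mu_J=q_J$ for $|J|<\ell$, and if $|\Delta|<\eta^L$ everywhere.

Admissible functions exist. Take a positive continuous density $\kappa$ on $[-1+\eta,1-\eta]$ with mean $\rho$. Then $\mu(b,\theta)=\sum_y\widetilde Q(b,y)\prod_j\kappa(y_j\theta_j)$ has $\mu_J=q_J$ for all $J$.

An admissible $\mu$ is a probability density. Define $P_\tau$ by drawing $(b,\theta)$ from $\mu$, and then drawing the following independently:

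- $X_0$, from $Q(x_0\mid b)$;
- each $Z_{j,a}\notin\tau$, with mean $\theta_j$;
- the value $y$ of $\tau$, if $\tau\ne\emptyset$, with probability $2^{-L}\big[\prod_j(1+\theta_jy_j)+\Delta(b,y)\big]$.

The last probabilities are positive and sum to one by admissibility. The variable $\theta$ is not observed.

**Lemma 3** *There is an admissible $\mu$ such that the following holds for every $\tau$, including $\emptyset$, and every finite set $\mathbf W$ of variables. Let $\mathbf F$ be the set of $Z$-variables in $\mathbf W$.*

1. *If $\mathbf F$ is clean for $\tau$, then under $P_\tau$ the set $\mathbf W$ has the distribution of the corresponding variables under $Q$.*
2. *Otherwise, for distinct $X,Y\in\mathbf W$, we have $X\perp\!\!\!\perp Y\mid\mathbf W\setminus\{X,Y\}$ if and only if $X_0\in\{X,Y\}$ and $\mathbf M\subseteq\mathbf W\setminus\{X,Y\}$.*
3. *If $|\mathbf F\cap\tau|<\ell$, then $\mathbf W$ has the same distribution under $P_\tau$ and $P_\emptyset$.*

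**Proof** Let $z^{\mathbf F}$ be the product of the variables in $\mathbf F$, and put $\widehat P_{\mathbf F}(b)=E_\tau[1\{\mathbf M=b\}\,z^{\mathbf F}]$. The construction gives
$$\widehat P_{\mathbf F}=\mu_{d(\mathbf F)}+\frac{q_J-\mu_J}{q_\emptyset}\,\mu_{d(\mathbf F\setminus\tau)},\qquad J=d(\mathbf F\cap\tau).\tag{8}$$
By Fourier inversion, the distribution of $\{X_0\}\cup\mathbf M\cup\mathbf F$ is
$$Q(x_0\mid b)\,2^{-|\mathbf F|}\sum_{\mathbf F'\subseteq\mathbf F}\widehat P_{\mathbf F'}(b)\,z^{\mathbf F'}.\tag{9}$$
If $\mathbf F$ is clean, (8) gives $\widehat P_{\mathbf F'}=q_{d(\mathbf F')}$ for all $\mathbf F'\subseteq\mathbf F$. The second term of (8) vanishes when $|J|<\ell$. Assertions 1 and 3 therefore hold for every admissible $\mu$.

For assertion 2, the case $X_0\in\{X,Y\}$ and $\mathbf M\subseteq\mathbf W$ follows from Lemma 1(a). Fix $\tau,\mathbf W,X,Y$ in any other case, and fix a value of $\mathbf W\setminus\{X,Y\}$. We show that an arbitrarily small change of $\mu$ makes the resulting $2\times2$ table of $(X,Y)$ nonsingular.

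Monomials are linearly independent in $L^2$. Hence there is a polynomial $g$ with $\int\theta^{d(\mathbf F)}g=1$, and with $\int\theta^dg=0$ for every other $d$ such that $d\le d(\mathbf F)$ or $d\in\{0,1\}^L$. Replace $\mu$ by $\mu+\epsilon\,u(b)g(\theta)$, where $u$ is chosen below.

Because $\mathbf F$ is not clean, $d(\mathbf F)$ is not one of the constrained indices. Admissibility is thus preserved for small $\epsilon$. Because $\mathbf F\not\subseteq\tau$, the second term of (8) is unchanged for every $\mathbf F'\subseteq\mathbf F$. Indeed, $d(\mathbf F'\cap\tau)\ne d(\mathbf F)$, and $d(\mathbf F'\setminus\tau)=d(\mathbf F)$ forces $J=\emptyset$, in which case the term is zero.

The only coefficient in (9) that changes is therefore $\widehat P_{\mathbf F}$. The distribution of $\mathbf W$ changes by
$$\epsilon\,2^{-|\mathbf F|}z^{\mathbf F}\sum Q(x_0\mid b)\,u(b),\tag{10}$$
where the sum is over the variables of $\{X_0\}\cup\mathbf M$ outside $\mathbf W$.

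Let $\chi(b)=\prod_{B\in\mathbf M\cap\{X,Y\}}(-1)^{b_B}$. If $X$ and $Y$ are features, take $u=\chi$. Otherwise one of them is $X_0$, and there is $B'\in\mathbf M\setminus\mathbf W$. By Lemma 1(a), for fixed values of the other coordinates, $Q(x_0\mid b)$ is an invertible matrix in $(x_0,b_{B'})$. We can thus choose $u$ with
$$\sum_{b_{B'}}Q(x_0\mid b)\,u(b)=(-1)^{x_0}\chi(b).$$

In both cases, (10) is nonzero and changes sign when either $X$ or $Y$ is flipped. The determinant of a positive $2\times2$ table has a nonzero derivative in any such direction. Hence the admissible $\mu$ for which the table is nonsingular form a dense and relatively open set.

In the uniform norm, the admissible functions form a nonempty open subset of a closed affine subspace of a Banach space. There are only countably many choices of $\tau,\mathbf W,X,Y$. The Baire category theorem gives one $\mu$ that works for all of them. ∎

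**Theorem 5** *Under the conditions of Section 4.2, there is a family with $\mathrm{NCP}^*\le k$ on which improving the saturated classifier costs at least $(2n/k)^{c_2k}$, and whose nonzero dependences of bounded order are bounded below independently of $n$.*

**Proof** Put $c_1=c_0(\nu+2)$, and let $L$ be the largest even integer with $c_0L\le k$. Then $L\ge\nu m$ and $L\ge k/(2c_0)$. Apply Lemmas 2 and 3. Retain $n-m$ of the $Z$-variables, divided as evenly as possible among the groups. Each group retains at least
$$t=\lfloor(n-m)/L\rfloor\ge6n/k$$
variables.

The family consists of the $P_\tau$ for all selections $\tau$ of retained variables. They share the relevant set $\mathbf M$ and the class-posterior $Q(x_0\mid b)$. Since $\tau$ is clean for itself, Lemma 3 and (B) give $\mathrm{NCP}^*(P_\tau)\le c_0L\le k$.

The function $\mu$ does not depend on $n$. By (8) and (9), only finitely many marginal tables on at most $s$ variables occur, up to renaming, over all $n$ and $\tau$. This proves the second property.

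For the first property, choose the selection $\tau$ uniformly at random. Every fixed $\mathbf F$ with $|\mathbf F|\ge\ell$ satisfies
$$\Pr(\mathbf F\subseteq\tau)\le t^{-\ell}.\tag{11}$$

*Step 1: a fixed output succeeds with probability at most $t^{-\ell}$.* Let $G$ be a CRDAG with NCP below $2^{m+1}-1$, and fix an order $\sigma$ consistent with it. Let $B$ be the last relevant feature, and let $\mathbf F$ be the set of irrelevant features preceding $B$. Suppose that $G$ is an I-map of $P_\tau$.

If $\mathbf F$ were not clean for $\tau$, it would be nonempty, and Lemma 3 would make all $m+|\mathbf F|$ predecessors of $B$ its parents. This would give $\mathrm{NCP}(G)>2^{m+1}$. Hence $\mathbf F$ is clean.

The initial segment of $\sigma$ ending at $B$ is then distributed as under $Q$. Appending the missing $H_j$ gives an order for $Q$ with NCP below $2^{m+1}-1$ and at most $|\mathbf F|$ irrelevant children. Lemma 2 yields $|\mathbf F|\ge\ell$. Cleanness now forces $\mathbf F\subseteq\tau$, and (11) applies.

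*Step 2: for a fixed query of cost $\omega$, the exact answer for $P_\emptyset$ is invalid for $P_\tau$ with probability at most $\omega t^{-\ell}$.*

Consider an independence query $\mathbf W$ with $Z$-variables $\mathbf F$. If $\mathbf F$ is clean for both distributions, the marginals agree. If it is clean for neither, Lemma 3 and weak union show that the valid statements in both are exactly those with $\{X_0\}$ on one side and $\mathbf M$ in the conditioning set. In the remaining case, $\mathbf F\subseteq\tau$ and $|\mathbf F|\ge\ell$, so (11) applies.

A table query can be affected only if $|\mathbf W\cap\tau|\ge\ell$. This has probability at most $\binom{|\mathbf W|}{\ell}t^{-\ell}\le2^{|\mathbf W|}t^{-\ell}$.

For a statistical query, we adapt the orthogonality argument of Blum et al. (1994). On the space that includes $\theta$, the density of $P_\tau$ relative to $P_\emptyset$ is $1+r_\tau$, where
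$$r_\tau=\frac{\Delta(b,y)}{\prod_j(1+\theta_jy_j)},\qquad|r_\tau|<1,$$
and $y$ is the value of $\tau$. Given $(x_0,b,\theta)$, the $Z$-variables are independent under $P_\emptyset$. The products $\psi_{\mathbf F}$ of their standardized values therefore form an orthonormal basis.

Each $y_j/(1+\theta_jy_j)$ has conditional mean zero, and $\Delta$ contains only monomials of degree at least $\ell$. Hence $r_\tau$ lies in the span of the $\psi_{\mathbf F}$ with $\mathbf F\subseteq\tau$ and $|\mathbf F|\ge\ell$. Let $\widehat\phi_{\mathbf F}(x_0,b,\theta)$ be the coefficients of $\phi$ in this basis. The Cauchy–Schwarz inequality gives
$$(E_\tau\phi-E_\emptyset\phi)^2=(E_\emptyset[r_\tau\phi])^2\le\sum_{\mathbf F\subseteq\tau,\ |\mathbf F|\ge\ell}E_\emptyset\big[\widehat\phi_{\mathbf F}^{\,2}\big].$$
By (11) and Parseval's identity, the average of the right-hand side over $\tau$ is at most $t^{-\ell}$. By Markov's inequality, the two expectations differ by more than $\varepsilon$ with probability at most $\varepsilon^{-2}t^{-\ell}$.

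*Step 3: conclusion.* Let the oracle for $P_\tau$ return the exact answer for $P_\emptyset$ whenever that answer is valid. Consider a learner of worst-case cost $T$, and fix its random bits. Run it on the answers for $P_\emptyset$, stopping it before its cost exceeds $T$. This run does not depend on $\tau$.

By Step 2, the run on $P_\tau$ differs from it with probability at most $Tt^{-\ell}$. By Step 1, its output, if any, succeeds with probability at most $t^{-\ell}$. Averaging over the random bits gives $2/3\le(T+1)t^{-\ell}$. Since $t\ge6n/k\ge6$,
$$T\ge t^\ell/3\ge(2n/k)^\ell\ge(2n/k)^{\alpha k/(8c_0)}.$$
The theorem follows with $c_2=\alpha/(8c_0)$. ∎
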